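\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\abs}[1]{\left| #1 \right|}
\DeclareMathOperator{\sz}{size}
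\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Miss}{Miss}
\DeclareMathOperator{\Lost}{Lost}
\DeclareMathOperator{\MisCov}{MisCov}
\DeclareMathOperator{\FrontRegret}{FrontRegret}

\title{Competitively Optimal Online Conformal Prediction\\ via Market Clearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction (OCP) attains long-run coverage $1-\alpha$ on arbitrary data streams, but no method can also match the average set size of the best valid predictor in hindsight. We show that an online method can nevertheless be optimal in size, with no slack in coverage, when sizes are compared round by round. Given $N$ competing set predictors on any outcome space, we construct a parameter-free randomized predictor with coverage $1-\alpha$. Against each competitor that turns out to have coverage $1-\alpha$, its set is no larger on at least half of the $T$ rounds, up to a fraction $\mathcal{O}(\sqrt{\ln(NT)/(\alpha T)})$. One half is an exact threshold, already for intervals: the best fixed radius can be matched within a factor $1+\varepsilon$ on half of the rounds, and within no constant factor on more than half. In contrast, every method with no regret on the pinball loss can be made to lose almost all rounds, by an arbitrary factor. The key notion is \emph{frontier regret}, which compares coverage at equal size. We control it, together with coverage at all levels, through a market of universal portfolios that is cleared by sorting. The competing sets need not be intervals, nested, or bounded.
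\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction set is useful if it usually contains the outcome and if it is small. Conformal prediction secures the first property for exchangeable data~\citep{vovk2005}. Online Conformal Prediction (OCP) secures it for arbitrary data streams, on average over time~\citep{gibbs2021}. In round $t=1,2,\dots$, the learner outputs a set $\hat C_t$ and then observes the outcome $Y_t$. For a target level $\alpha$, one requires
\begin{equation}\label{eq:coverage}
\frac1T\sum_{t=1}^T \bone\{Y_t\notin \hat C_t\}\longrightarrow\alpha~.
\end{equation}

This requirement ignores size. It is met by predicting the empty set on a fraction $\alpha$ of the rounds and the whole space on the others. What distinguishes OCP methods is therefore their trade-off between size and coverage. \citet{liu2026a} compare these trade-offs empirically through Pareto plots, and find that their universal-portfolio method, UP-OCP, performs best. Their theory bounds the coverage error and the pinball regret. It addresses size only for i.i.d.\ scores, since it is unclear what an optimal size should mean on adversarial data. They also leave open how to handle sets other than symmetric intervals. This paper gives a theory of size for adversarial data and arbitrary sets, with matching upper and lower bounds.

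\noindent\textbf{Related Work.}
Most OCP methods learn a quantile by minimizing the pinball loss, with gradient steps~\citep{gibbs2021,angelopoulos2023} or by betting~\citep{podkopaev2024}. \citet{liu2026a} prove that any bound on the linearized regret gives a bound on the coverage error, because the wealth of the associated gambler cannot grow faster than the sum of the scores. Coverage can also be obtained on groups~\citep{bastani2022,bharti2026} and at many levels at once~\citep{ding2025,liu2026b}. Efficiency under stochastic assumptions is studied by \citet{liang2026} and \citet{gui2026}, among others.

On adversarial data, the natural benchmark is the smallest predictor that has coverage $1-\alpha$ in hindsight. Its \emph{average} size is out of reach. \citet{srinivas2026} shows that approximating the average length of the best fixed interval forces the number of errors up by a factor that grows with the aspect ratio of the problem, and gives algorithms for this trade-off. A related impossibility appears in \citeauthor{riskcontrol}, and the obstruction goes back to online learning with constraints~\citep{mannor2009}. Methods that merge or select among conformal predictors~\citep{gasparin2024,hegazy2025} derive their coverage from that of their inputs, at an inflated level. To our knowledge, no previous result bounds the size against competitors that are valid only in hindsight, on every sequence, without giving up coverage.

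We borrow two ideas. The first is \emph{competitive optimality}. \citet{bell1980} proved that the log-optimal portfolio, multiplied by an independent uniform variable on $[0,2]$, does at least as well as any other portfolio with probability at least one half. The version of their game with unequal budgets is the General Lotto game~\citep[see][]{hart2008}. Our randomization and our constants are those of these games, in which all distributions are known. The second idea is to predict so that a family of gamblers cannot profit, as in approachability~\citep{blackwell1956} and defensive forecasting~\citep{vovk2005df,chernov2010}. What is new here is the notion of efficiency, the explicit rule that enforces it, and the lower bounds.

\noindent\textbf{Contributions.}
We address three questions.

\emph{Is there a form of regret that measures the size/coverage trade-off and can be controlled on every sequence?}

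In Section~\ref{sec:setup}, we define the \emph{frontier regret}. It compares the miscoverage of a competitor with the levels at which our sets become as small as the competitor's. In Section~\ref{sec:clearing}, we reduce the joint control of frontier regret and coverage to one-dimensional online learning. In Section~\ref{sec:up}, we obtain a deterministic algorithm, Market-Clearing OCP (MC-OCP), that serves all levels in one run. It has no stepsize and needs no horizon. Its coverage rate is that of UP-OCP, for arbitrary sets and with no growth assumption.

\emph{Can an online method be as small as a predictor chosen in hindsight, at the same coverage?}

Yes, on half of the rounds, against all competitors simultaneously (Theorem~\ref{thm:competitive}). More generally, a competitor with miscoverage rate $m$ is smaller on at most a fraction $m/(2\alpha)+o(1)$ of the rounds.

\emph{Can one do better?}

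No. Even against fixed radii, no method stays within any constant factor of the benchmark on more than half of the rounds (Theorem~\ref{thm:median}). Thus the median separates the quantiles of the width that can be optimized online from those that cannot be approximated at all. Our remainder term is also optimal (Proposition~\ref{prop:rate}), and the guarantee is incompatible with no regret on the pinball loss (Proposition~\ref{prop:pinball}).

\section{Notation and Problem Setup}
\label{sec:setup}

\noindent\textbf{Notation.}
We write $(x)_+=\max(x,0)$, and $|J|$ for the length of an interval $J$. A \emph{dyadic interval} is an interval $[(j-1)2^{-k},j2^{-k}]$ with $k\ge0$ and $1\le j\le 2^k$. The Fenchel conjugate of $F$ is $F^\star(\theta)=\sup_u(\theta u-F(u))$.

\noindent\textbf{Problem Setup.}
Outcomes lie in an arbitrary space $\sY$. Each prediction set has a size in $[-\infty,\infty]$, such as its volume, cardinality, or diameter. We assume only that $\emptyset$ has the smallest size and $\sY$ the largest.

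There is a countable family of \emph{competitors}. At the start of round $t$, competitor $i$ announces a set $C_{t,i}\subseteq\sY$, which may depend on the past and on current features in any way. For example, a competitor can be a fixed shape around a point forecast, or another OCP method with one choice of its hyperparameters. Its errors are
\[
e_{t,i}:=\bone\{Y_t\notin C_{t,i}\},\qquad M_{T,i}:=\sum_{t=1}^T e_{t,i}~.
\]
Competitor $i$ has a weight $\pi_i>0$, with $\sum_i\pi_i\le1$, and an entry round $\tau_i\ge1$ before which the learner ignores it. Only finitely many competitors have entered by any round. For a family of $N$ competitors, we take $\pi_i=1/N$ and $\tau_i=1$.

The \emph{interval setting} is the special case studied by \citet{liu2026a}. There, all sets have the form $[\hat Y_t-b,\hat Y_t+b]$ for a given forecast $\hat Y_t$, and the size is the radius $b$. The radii $-\infty$ and $+\infty$ stand for $\emptyset$ and $\R$. Radius $b$ makes an error exactly when the score $S_t=|Y_t-\hat Y_t|$ exceeds $b$.

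Our learner describes a whole size/coverage frontier in each round. After seeing the competitors' sets, it outputs a \emph{menu}: a piecewise constant map $a\mapsto\hat C_t(a)$ from levels $a\in[0,1]$ to sets, whose size is nonincreasing in $a$. Let $\err_t(a):=\bone\{Y_t\notin\hat C_t(a)\}$. A user with target $\alpha$ picks an interval $J\subseteq[0,1]$ with midpoint $\alpha$, possibly very short, and in each round uses a level drawn uniformly from $J$. The expected miscoverage rate then differs from $\alpha$ by
\[
\MisCov_T(J):=\abs{\frac1T\sum_{t=1}^T\frac1{|J|}\int_J(\err_t(a)-a)\dd a}~.
\]
In the interval setting, we will also have coverage at every single level.

\begin{definition}[Frontier Regret]
The \emph{matching level} of competitor $i$ in round $t$ is the length $a_{t,i}$ of the interval $\{a\in[0,1]:\sz(\hat C_t(a))>\sz(C_{t,i})\}$. The \emph{frontier regret} is
\[
\FrontRegret_T(i):=\sum_{t=1}^T(a_{t,i}-e_{t,i})~.
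\]
\end{definition}

At every level above $a_{t,i}$, our set is at least as small as the competitor's. Hence, a small frontier regret means that we can match the competitor's size in every round, at an average level no higher than its actual miscoverage rate. The notion depends on sizes only through their order.

For intuition, suppose that the law of $Y_t$ were known. We could let $\hat C_t(a)$ be the smallest available set with error probability at most $a$. This menu is valid at every level and has $a_{t,i}\le\E[e_{t,i}]$. We want both properties on sequences that follow no law.

\section{Coverage and Efficiency for No-Regret Algorithms}
\label{sec:clearing}

In this section, we build a market in which some traders bet on errors of coverage and others bet that a competitor lies below our frontier.

\begin{definition}[The Two-Sided Market]\label{def:market}
In round $t$, each trader chooses a stake $z_t$ and receives $z_tr_t$, where $r_t\in[-1,1]$ is its \emph{gain}.
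\begin{itemize}
\item A \emph{buyer} is indexed by an interval $J\subseteq[0,1]$. Its stake is any real number, and its gain is $r_{t,J}=\frac1{|J|}\int_J(\err_t(a)-a)\dd a$.
\item A \emph{seller} is indexed by a competitor $i$ and a continuous $f:[0,1]\to[0,1]$. Its stake is nonnegative. Its gain is $0$ before round $\tau_i$, and $r_{t,i,f}=f(p_{t,i})(p_{t,i}-e_{t,i})$ from then on.
\end{itemize}
The learner sees the stakes and then chooses the menu and the \emph{prices} $p_{t,i}\in[0,1]$.
\end{definition}

The stakes are summarized by a demand density and by one supply curve per competitor:
\begin{equation}\label{eq:orders}
\lambda_t(a):=\sum_J z_{t,J}\frac{\bone\{a\in J\}}{|J|},\qquad w_{t,i}(p):=\sum_f z_{t,i,f}\,f(p)~.
\end{equation}

We now define the \emph{clearing rule} for one round, dropping the index $t$. Sort the competitors that have entered so that $\sz(C_1)\le\dots\le\sz(C_n)$. Let
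\begin{equation}\label{eq:demand}
H(a):=\int_a^1\lambda(x)\dd x,\qquad Q(a):=\min_{x\in[0,a]}H(x)-\min_{x\in[0,1]}H(x)~.
\end{equation}
The function $Q$ is continuous and nonincreasing, with $Q(1)=0$. Starting from $\sigma_0=0$, define the prices and the cumulative supply by
\begin{equation}\label{eq:prices}
p_k:=\min\set{p\in[0,1]:Q(p)\le\sigma_{k-1}+w_k(p)},\qquad \sigma_k:=\sigma_{k-1}+w_k(p_k)
\end{equation}
for $k=1,\dots,n$. The menu is
\begin{equation}\label{eq:menu}
\hat C(a):=\begin{cases}
\emptyset,& Q(a)=0,\\
C_k,& \sigma_{k-1}<Q(a)\le\sigma_k,\\
\sY,& Q(a)>\sigma_n~.
\end{cases}
\end{equation}

When $\lambda\ge0$, the rule matches the buyers at the highest levels with the sellers of the smallest sets. Matched stakes are opposite bets on the same set, so the outcome cancels, and the seller's price is no larger than the buyer's level. The running minimum in \eqref{eq:demand} extends this to stakes of either sign, much as pooling does in isotonic regression. The proof of the next theorem is in Appendix~\ref{app:clearing}.

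\begin{theorem}[Market Clearing]\label{thm:clearing}
Let $\lambda:[0,1]\to\R$ be integrable and let $w_1,\dots,w_n:[0,1]\to[0,\infty)$ be continuous. Then \eqref{eq:menu} is a menu, and $\sz(\hat C(a))\le\sz(C_k)$ whenever $a\ge p_k$. Moreover, for every $y\in\sY$,
\begin{equation}\label{eq:noprofit}
\int_0^1\lambda(a)\big(\bone\{y\notin\hat C(a)\}-a\big)\dd a+\sum_{k=1}^n w_k(p_k)\big(p_k-\bone\{y\notin C_k\}\big)\le0~.
\end{equation}
\end{theorem}

The left side of \eqref{eq:noprofit} is the total payoff of the traders. This gives a black-box reduction.

\begin{corollary}\label{cor:blackbox}
Consider finitely many traders. Suppose that trader $j$ has linearized regret $\sum_{t=1}^T r_{t,j}(u-z_{t,j})\le F_{T,j}(u)$ for all $u\in\R$, where $F_{T,j}$ may take the value $+\infty$. Under the clearing rule,
\[
\sum_j F_{T,j}^\star\left(\sum_{t=1}^T r_{t,j}\right)\le0~.
\]
\end{corollary}
\begin{proof}
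Taking the supremum over $u$ gives $F_{T,j}^\star(\sum_t r_{t,j})\le\sum_t z_{t,j}r_{t,j}$. Sum over $j$ and apply \eqref{eq:noprofit} in each round.
\end{proof}

The total gain of buyer $J$ is $\pm T\MisCov_T(J)$. Since $a_{t,i}\le p_{t,i}$, the total gain of the seller $(i,f\equiv1)$ bounds the frontier regret from round $\tau_i$ on. The conjugate argument is that of \citet[Theorem~3.1]{liu2026a}. Their right side is $(1-\alpha)\sum_tS_t$, which is why they need an assumption on the growth of the scores. Here it is zero.

\section{A Market of Universal Portfolios}
\label{sec:up}

We let every trader run the universal portfolio of \citet{cover1991} with the uniform prior. Put $\sB=[-1,1]$ for a buyer and $\sB=[0,1]$ for a seller. A trader with initial wealth $\omega$ has stake and wealth
\begin{equation}\label{eq:up}
z_t=\frac{\omega}{|\sB|}\int_{\sB}\beta\prod_{s<t}(1+\beta r_s)\dd\beta,\qquad
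W_t=W_{t-1}+z_tr_t=\frac{\omega}{|\sB|}\int_{\sB}\prod_{s\le t}(1+\beta r_s)\dd\beta~.
\end{equation}
The market contains:
\begin{itemize}
\item a buyer for each dyadic interval $J$, with $\omega=|J|^2/4$;
\item for each competitor $i$, a seller with $f\equiv1$ and $\omega=\pi_i/4$;
\item for each $i$, $k\ge1$, and $1\le j\le2^k$, a seller with $f(p)=(p-j2^{-k})_+$ and $\omega=\pi_i4^{-k}/4$.
\end{itemize}
The initial wealths sum to at most $\frac12+\frac14+\frac14=1$. The last family is needed only in Section~\ref{sec:oracle}. Algorithm~\ref{alg:mc} summarizes the method. It does not take $\alpha$ as an input.

\begin{algorithm}[t]
\caption{Market-Clearing OCP (MC-OCP)}
\label{alg:mc}
\begin{algorithmic}
\STATE {\bfseries Input:} Competitors, with weights $\pi_i$ and entry rounds $\tau_i$
\FOR{$t=1,2,\dots$}
\STATE Receive the sets $C_{t,i}$ with $\tau_i\le t$ and sort them by size
\STATE Compute the stakes \eqref{eq:up}, and the demand and supply \eqref{eq:orders}
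\STATE Compute the prices \eqref{eq:prices} and output the menu \eqref{eq:menu}
\STATE Observe $Y_t$ and give each trader its gain from Definition~\ref{def:market}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Coverage and Frontier Regret of MC-OCP}

The traders' total wealth never increases, so no trader ever holds more than one unit. The following bounds come from this fact (proof in Appendix~\ref{app:main}).

\begin{theorem}[Guarantees of MC-OCP]\label{thm:main}
On every data sequence and for every $T\ge1$, MC-OCP satisfies the following.
\begin{enumerate}
\item[(i)] For every interval $J\subseteq[0,1]$ of positive length, with midpoint $\alpha$,
\[
\MisCov_T(J)\le2\sqrt{\frac{\alpha(1-\alpha)\Lambda_J}{T}}+\frac{4\Lambda_J}{T},\qquad \Lambda_J:=\ln\frac{10^4(T+1)}{|J|^2}~.
\]
\item[(ii)] For every competitor $i$,
\[
\FrontRegret_T(i)\le R_{T,i}:=\sqrt{8M_{T,i}\Lambda_i}+4\Lambda_i+\tau_i-1,\qquad \Lambda_i:=\ln\frac{4(T+1)}{\pi_i}~.
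\]
\item[(iii)] In the interval setting, the sets of each menu are nested, and for every $\alpha\in[0,1]$,
\[
\abs{\frac1T\sum_{t=1}^T\err_t(\alpha)-\alpha}\le2\sqrt{\frac{\alpha(1-\alpha)\Lambda}{T}}+\frac{5\Lambda}{T},\qquad\Lambda:=\ln\big(10^4(T+1)T^2\big)~.
\]
\end{enumerate}
\end{theorem}

\textbf{Comparison with Previous OCP Algorithms.}
The coverage bounds have the same order in $T$ and $\alpha$ as those of UP-OCP and its multi-level version~\citep{liu2026a,liu2026b}. They do not involve the scores, and (i) applies to sets of any shape. The main difference is (ii), which holds in the same run. The competitors need no coverage guarantee of their own.

\begin{remark}[Finite intervals]\label{rem:finite}
MC-OCP may output $\sY$. In the interval setting, this can be avoided by capping the reported radius at $2\max(1,S_1,\dots,S_{t-1})$, while updating the traders with the uncapped menu. Capping only shrinks the sets. It adds an error only when this running maximum more than doubles, so at most $\log_2\max(1,S_1,\dots,S_T)$ times.
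\end{remark}

\begin{remark}[Groups and windows]
Consider countably many sets of rounds $G$, with membership known at the start of each round, and weights $\nu_G$ summing to at most one. As with specialists~\citep{freund1997}, replace each trader by one copy per $G$, with initial wealth $\nu_G\omega$, that trades only in $G$. The same proof gives Theorem~\ref{thm:main} on the rounds of each $G$, with $\ln(1/\nu_G)$ added to each logarithm. The sets $G=\{s,s+1,\dots\}$ give both guarantees on every time window.
\end{remark}

\begin{remark}[Computation]
Keeping only the dyadic scales $2^{-k}\ge2^{-k_0}$ leaves $\mathcal{O}(2^{k_0}N)$ traders for $N$ competitors, and the functions in \eqref{eq:prices} become piecewise linear. Round $t$ then takes time polynomial in $2^{k_0}$, $N$, and $t$. Part (ii) is unchanged, and (i) holds for all $J$ whose endpoints are multiples of $2^{-k_0}$.
\end{remark}

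\subsection{Efficiency at a Fixed Level}
\label{sec:oracle}

If $\hat C_t(\alpha)$ is larger than $C_{t,i}$, then $a_{t,i}\ge\alpha$. By Theorem~\ref{thm:main}(ii), this happens in at most $(M_{T,i}+R_{T,i})/\alpha$ rounds. Much more is true if the data are random and some competitor is conditionally valid. No independence, stationarity, or density is needed (proof in Appendix~\ref{app:oracle}).

\begin{theorem}[Oracle Efficiency]\label{thm:oracle}
Let $0<\varepsilon\le\alpha\le1$ and $\delta\in(0,1)$. Suppose that in every round, conditionally on all that is observed before $Y_t$, competitor $i$ errs with probability at most $\alpha-\varepsilon$. With probability at least $1-\delta$, for all $T$,
\[
\#\set{\tau_i\le t\le T:\sz(\hat C_t(\alpha))>\sz(C_{t,i})}\le\frac{4}{\varepsilon^2}\left(8\ln\frac{64(T+1)}{\pi_i\varepsilon^2}+\ln\frac1\delta\right)~.
\]
\end{theorem}

\section{Competitive Optimality}
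\label{sec:competitive}

We now return to predictors that output one set $\hat C_t$ per round. Define
\[
\Miss_T:=\sum_{t=1}^T\bone\{Y_t\notin\hat C_t\},\qquad\Lost_T(i):=\sum_{t=1}^T\bone\{\sz(\hat C_t)>\sz(C_{t,i})\}~.
\]
For $\alpha\in(0,1/2]$, \emph{randomized MC-OCP} outputs $\hat C_t=\hat C_t(A_t)$, where the levels $A_t$ are independent and uniform on $[0,2\alpha]$. This is the randomization of \citet{bell1980}. In this section, expectations are over the learner's randomness, for a fixed data sequence.

\begin{theorem}[Competitive Optimality]\label{thm:competitive}
On every data sequence, for every $T$ and every competitor $i$, randomized MC-OCP satisfies
\[
\abs{\E[\Miss_T]-\alpha T}\le2\sqrt{\alpha T\Lambda_{[0,2\alpha]}}+4\Lambda_{[0,2\alpha]},\qquad
\E[\Lost_T(i)]\le\frac{M_{T,i}+R_{T,i}}{2\alpha}~.
\]
In particular, among $N$ competitors, each one with $M_{T,i}\le\alpha T$ has
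\[
\frac{\E[\Lost_T(i)]}{T}\le\frac12+\sqrt{\frac{2\ln(4N(T+1))}{\alpha T}}+\frac{2\ln(4N(T+1))}{\alpha T}~.
\]
\end{theorem}
\begin{proof}
The first bound is Theorem~\ref{thm:main}(i) for $J=[0,2\alpha]$. Round $t$ is lost with probability at most $a_{t,i}/(2\alpha)$, so the second follows from Theorem~\ref{thm:main}(ii).
\end{proof}

Theorem~\ref{thm:main} holds for every realized sequence. Hence, by the Azuma--Hoeffding inequality, each of these bounds also holds for the realized count with probability $1-\delta$, up to an additional $\mathcal{O}(\sqrt{T\ln(2/\delta)})$ rounds. This allows an adversary that sees past predictions, provided that $A_t$ stays hidden until $Y_t$ is chosen. In particular, \eqref{eq:coverage} holds almost surely.

\begin{remark}[All shapes at once]
Let $\sY=\R^d$, let the size be the volume, and take as competitors all finite unions of rational boxes, translated by a forecast $\hat Y_t$. Every compact $E\subset\R^d$ lies in such a union of volume at most $\mathrm{vol}(E)+\varepsilon$. So one algorithm has the following property on every sequence, for all compact $E$ and all $\varepsilon>0$. If $\hat Y_t+E$ has long-run coverage at least $1-\alpha$, then our volume exceeds $\mathrm{vol}(E)+\varepsilon$ on at most half of the rounds in the long run.
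\end{remark}

\subsection{The Median Is the Threshold}

In the interval setting, let $M_T(u):=\#\{t\le T:S_t>u\}$. The best fixed radius in hindsight with miscoverage rate $m$ is
\[
u_T(m):=\min\set{u\ge0:M_T(u)\le mT}~.
\]
For $\alpha,m\in(0,1/2]$, the value of the General Lotto game is
\[
v(\alpha,m):=\begin{cases} m/(2\alpha),& m\le\alpha,\\ 1-\alpha/(2m),& m\ge\alpha~.\end{cases}
\]
The next theorem shows that this is also the value of the online problem (proof in Appendix~\ref{app:median}).

\begin{theorem}[Exact Threshold]\label{thm:median}
Let $\alpha,m\in(0,1/2]$.
\begin{enumerate}
\item[(a)] There is a randomized algorithm, depending only on $\alpha$ and $m$ and never outputting an infinite interval, whose radii $b_t$ satisfy the following. For all $\varepsilon\in(0,1]$ and $D\ge1$, uniformly over sequences of scores in $\{0\}\cup[1/D,D]$, as $T\to\infty$,
\[
\frac{\E[\Miss_T]}{T}=\alpha+o(1),\qquad\frac1T\,\E\,\#\set{t\le T:b_t>e^{\varepsilon}u_T(m)}\le v(\alpha,m)+o(1)~.
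\]
\item[(b)] For all $\Gamma>1$ and $\varepsilon>0$, there are $D$ and $T_0$ such that the following holds for $T\ge T_0$ and $\eta\ge0$. Suppose that a randomized algorithm, which may know $D$ and $T$, has $\E[\Miss_T]\le(\alpha+\eta)T$ on all sequences of scores in $\{0\}\cup[1,D]$. Then, on one of these sequences,
\[
\frac1T\,\E\,\#\set{t\le T:b_t>\Gamma\,u_T(m)}\ge v(\alpha,m)-\varepsilon-\frac{\eta}{2\alpha}~.
\]
\end{enumerate}
\end{theorem}

At equal coverage, $v(\alpha,\alpha)=1/2$. Thus every quantile of the radii below the median can be kept within a factor $e^\varepsilon$ of $u_T(\alpha)$. No quantile above the median can be kept within any constant factor, and so neither can the mean. For $m\le\alpha$, the algorithm in (a) is randomized MC-OCP with capped radii, so one predictor is optimal for all these $m$ at once. The proof of (a) only needs $\ln D=o(T)$, and so it also covers scores that grow polynomially.

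\subsection{Further Lower Bounds}

With $N$ competitors, Theorem~\ref{thm:competitive} gives, on every sequence,
\begin{equation}\label{eq:remainder}
\E[\Miss_T]\le\alpha T+B\qquad\text{and}\qquad 2\alpha\,\E[\Lost_T(i)]\le M_{T,i}+B\quad\text{for all }i,
\end{equation}
with $B=\mathcal{O}(\sqrt{\alpha T\ln(NT/\alpha)}+\ln(NT/\alpha))$. Here we used that the second inequality is trivial when $M_{T,i}>2\alpha T$. The next result shows that this remainder is optimal up to a constant factor, for all $K\ge\log_2T$ in its range. Both results of this subsection are proved in Appendix~\ref{app:further}.

\begin{proposition}[Optimal Rate]\label{prop:rate}
Let $\alpha\le1/4$, and let $K\le2\alpha T$ be a divisor of $T$. There are $N=T2^K$ competitors on $\sY=[0,1)$, with Lebesgue measure as the size, such that every algorithm satisfying \eqref{eq:remainder} on all sequences has $B\ge\sqrt{\alpha TK}/12-1/8$.
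\end{proposition}

Finally, the guarantee cannot be obtained by minimizing the pinball loss $\ell(b,S)=\max\{(1-\alpha)(S-b),\alpha(b-S)\}$. The next result applies to UP-OCP and to every other no-regret quantile learner.

\begin{proposition}[Pinball Learners Are Not Competitive]\label{prop:pinball}
Let $\alpha,\varepsilon\in(0,1)$ and $\Gamma>1$. Suppose that an algorithm has expected pinball regret $o(T)$ against the radius $2\Gamma$, uniformly over sequences of scores in $\{1,2\Gamma\}$. For all large $T$, there is such a sequence with $u_T(\alpha)=1$ and $\E\,\#\{t\le T:b_t>\Gamma\}\ge(1-\varepsilon)T$.
\end{proposition}

\begin{remark}[Randomization is necessary]\label{rem:random}
Against a deterministic algorithm, let $S_t=2\Gamma$ if $b_t\le\Gamma$ and $S_t=1$ otherwise. The radius $1$ errs on exactly the same rounds as the algorithm, and $b_t>\Gamma$ on all other rounds.
\end{remark}

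\section{Discussion}
\label{sec:discussion}

When sizes are compared round by round, the adversarial size/coverage trade-off has an exact solution. One parameter-free algorithm attains it, for sets of any kind.

The guarantee counts rounds and does not bound the size on the rounds that are lost. Theorem~\ref{thm:median}(b) shows that no constant-factor bound is possible there. The constant $1/2$ also requires a random level, which some applications may not accept~\citep[cf.][]{min2026}. They can use a fixed level of the same menu, with the guarantees of Section~\ref{sec:up}. Our results are theoretical, and the running time grows with the number of competitors. Efficient clearing for large structured families, and feedback that reveals only the learner's own errors, remain open.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:clearing}}
\label{app:clearing}

The set in \eqref{eq:prices} is closed and contains $1$, so $p_k$ is well defined. By continuity,
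\begin{equation}\label{eq:crossing}
Q(p_k)\le\sigma_k,\quad\text{with equality if }p_k>0~.
\end{equation}
For $k=0,\dots,n$, let $c_k:=\min\{a:Q(a)\le\sigma_k\}$. Since $Q$ is nonincreasing and $\sigma_k$ is nondecreasing, $\hat C$ equals $\emptyset$ on $[c_0,1]$, $C_k$ on $[c_k,c_{k-1})$, and $\sY$ on $[0,c_n)$. So it is a menu. If $a\ge p_k$, then $Q(a)\le\sigma_k$, and hence $\hat C(a)\in\{\emptyset,C_1,\dots,C_k\}$. This proves the claim on sizes.

Let $h:=\min_{[0,1]}H$. We have $Q\le H-h$, with equality at $0$.

\textbf{The errors cancel.}
We claim that
\[
H(c_k)=h+\min(\sigma_k,Q(0))~.
\]
If $c_k=0$, then $Q(0)\le\sigma_k$ and the claim is the equality at $0$. If $c_k>0$, then $Q(0)>\sigma_k=Q(c_k)$. For $a<c_k$ we have $H(a)-h\ge Q(a)>\sigma_k$. So the minimum over $[0,c_k]$ in the definition of $Q(c_k)$ is attained at $c_k$, which gives the claim.

Since $\sigma_0=0\le Q(0)$, it follows that $\int_{c_0}^1\lambda=H(c_0)=h$. For $k\ge1$,
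\[
\int_{c_k}^{c_{k-1}}\lambda=\min(\sigma_k,Q(0))-\min(\sigma_{k-1},Q(0))\le w_k(p_k)~.
\]
The set $\emptyset$ always errs and $\sY$ never does. Therefore, for every $y$,
\begin{equation}\label{eq:errors}
\int_0^1\lambda(a)\bone\{y\notin\hat C(a)\}\dd a\le h+\sum_{k=1}^nw_k(p_k)\bone\{y\notin C_k\}~.
\end{equation}

\textbf{The levels pay for the prices.}
For every $a\in[0,1]$,
\[
Q(a)\ge\sum_{j=1}^nw_j(p_j)\bone\{p_j>a\}~.
\]
This is clear if no price exceeds $a$. Otherwise, let $k$ be the largest index with $p_k>a$. Then \eqref{eq:crossing} gives $Q(a)\ge Q(p_k)=\sigma_k$, and $\sigma_k$ is at least the sum. By Fubini's theorem,
\begin{equation}\label{eq:levels}
\int_0^1a\lambda(a)\dd a=\int_0^1H(a)\dd a\ge h+\int_0^1Q(a)\dd a\ge h+\sum_{k=1}^nw_k(p_k)p_k~.
\end{equation}
Subtracting \eqref{eq:levels} from \eqref{eq:errors} gives \eqref{eq:noprofit}. \qed

\section{Proof of Theorem~\ref{thm:main}}
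\label{app:main}

The first lemma combines market clearing with the regret bound of \citet{cover1996}, whose short proof we include. The second is a standard second-order inversion~\citep[cf.][]{cesa2007,orabona2021}.

\begin{lemma}\label{lem:wealth}
MC-OCP is well defined. For every trader, with initial wealth $\omega$, every $T$, and every $\beta\in\sB$,
\[
\sum_{t=1}^T\ln(1+\beta r_t)\le\ln\frac{T+1}{\omega}~.
\]
\end{lemma}
\begin{proof}
Since $|\beta r_t|\le1$, every trader has $W_{t-1}\ge0$ and $|z_t|\le W_{t-1}$. Suppose that the total wealth is at most $1$ before round $t$, as it is for $t=1$. Then the stakes are absolutely summable. So $\lambda_t$ is integrable, and each $w_{t,i}$ is a uniform limit of continuous nonnegative functions. Theorem~\ref{thm:clearing} applies. The change in total wealth is the left side of \eqref{eq:noprofit} at $y=Y_t$, so the total remains at most $1$. In particular, $W_T\le1$ for every trader.

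Write $\sB=[\beta_0,\beta_1]$ and $\beta=(1-\theta)\beta_0+\theta\beta_1$ with $\theta\in[0,1]$. Then $1+\beta r_t=(1-\theta)(1+\beta_0r_t)+\theta(1+\beta_1r_t)$. Hence $\prod_{t\le T}(1+\beta r_t)$ is a nonnegative combination of the functions $\theta^k(1-\theta)^{T-k}$, and
\[
\int_0^1x^k(1-x)^{T-k}\dd x=\frac{1}{(T+1)\binom Tk}\ge\frac{\theta^k(1-\theta)^{T-k}}{T+1}~.
\]
Thus $1\ge W_T\ge\frac{\omega}{T+1}\prod_{t\le T}(1+\beta r_t)$.
\end{proof}

\begin{lemma}\label{lem:invert}
Let $r_1,\dots,r_T\in[-1,1]$ have sum $R$, and let $V\ge0$ and $\Lambda>0$. Suppose that $\sum_tr_t^2\le V+|R|$, and that $\sum_t\ln(1+\beta r_t)\le\Lambda$ for all $\beta\in(0,1/2]$. Then $R\le2\sqrt{V\Lambda}+4\Lambda$.
\end{lemma}
\begin{proof}
We may assume that $R>0$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $\beta R-\beta^2(V+R)\le\Lambda$. With $\beta=\gamma/(1+\gamma)$ and $\gamma\in(0,1]$, this reads
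\[
R\le\gamma(V+\Lambda)+\frac\Lambda\gamma+2\Lambda~.
\]
Taking $\gamma=\sqrt{\Lambda/(V+\Lambda)}$ gives $R\le2\sqrt{\Lambda(V+\Lambda)}+2\Lambda\le2\sqrt{V\Lambda}+4\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (i).}
First let $J$ be dyadic, with midpoint $\alpha$. Its buyer has gain $r_t=x_t-\alpha$ for some $x_t\in[0,1]$. Since $x_t^2\le x_t$, we have $r_t^2\le\alpha(1-\alpha)+(1-2\alpha)r_t$. By Lemma~\ref{lem:wealth}, we can apply Lemma~\ref{lem:invert} to both $(r_t)$ and $(-r_t)$, with $V=T\alpha(1-\alpha)$. This gives
\begin{equation}\label{eq:dyadic}
T\MisCov_T(J)\le2\sqrt{T\alpha(1-\alpha)\Lambda'_J}+4\Lambda'_J,\qquad\Lambda'_J:=\ln\frac{4(T+1)}{|J|^2}~.
\end{equation}

Now let $J$ be arbitrary. Its maximal dyadic subintervals $J_1,J_2,\dots$ have disjoint interiors and cover its interior. At most two of them have any given length: among three, the middle one would have its dyadic parent inside $J$. Hence
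\[
\sum_l|J_l|^{1/2}\le2|J|^{1/2}\sum_{k\ge0}2^{-k/2}\le7|J|^{1/2}~.
\]
Let $\theta_l=|J_l|/|J|$ and let $\alpha_l$ be the midpoint of $J_l$, so that $\sum_l\theta_l=1$ and $\sum_l\theta_l\alpha_l=\alpha$. By Jensen's inequality, $\sum_l\theta_l\alpha_l(1-\alpha_l)\le\alpha(1-\alpha)$ and
\[
\sum_l\theta_l\Lambda'_{J_l}\le\ln(4(T+1))+4\ln\sum_l\theta_l|J_l|^{-1/2}\le\ln\frac{4\cdot7^4(T+1)}{|J|^2}\le\Lambda_J~.
\]
Finally, $\MisCov_T(J)\le\sum_l\theta_l\MisCov_T(J_l)$. Apply \eqref{eq:dyadic} to each $J_l$ and use the Cauchy--Schwarz inequality.

\textbf{Part (ii).}
For $t\ge\tau_i$, the seller $(i,f\equiv1)$ has gain $r_t=p_{t,i}-e_{t,i}$, and $r_t^2\le p_{t,i}+e_{t,i}=r_t+2e_{t,i}$. Its earlier gains are zero. Lemmas~\ref{lem:wealth} and~\ref{lem:invert}, with $V=2M_{T,i}$, give
\[
\sum_{t=\tau_i}^T(p_{t,i}-e_{t,i})\le\sqrt{8M_{T,i}\Lambda_i}+4\Lambda_i~.
\]
By Theorem~\ref{thm:clearing}, $a_{t,i}\le p_{t,i}$ for $t\ge\tau_i$. Each earlier round adds at most $1$ to the frontier regret.

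\textbf{Part (iii).}
The radius is nonincreasing in the level, so the sets are nested and $\err_t$ is nondecreasing. If $\alpha>1-1/T$, then $\sum_t\err_t(\alpha)-\alpha T\le1$. Otherwise, apply (i) to $J=[\alpha,\alpha+1/T]$, whose midpoint $\alpha'$ satisfies $T\alpha'(1-\alpha')\le T\alpha(1-\alpha)+1/2$. Since $\err_t(\alpha)$ is at most the average of $\err_t$ over $J$,
\[
\sum_{t=1}^T\err_t(\alpha)-\alpha T\le\frac12+2\sqrt{T\alpha(1-\alpha)\Lambda}+\sqrt{2\Lambda}+4\Lambda~.
\]
As $\Lambda\ge9$, we have $\frac12+\sqrt{2\Lambda}\le\Lambda$. The lower bound follows in the same way from $J=[\alpha-1/T,\alpha]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

Choose $k\ge1$ with $\varepsilon/4<2^{-k}\le\varepsilon/2$, and a multiple $c$ of $2^{-k}$ in $(\alpha-\varepsilon,\alpha-\varepsilon/2]$. Consider the seller of competitor $i$ with $f(p)=(p-c)_+$. Its initial wealth is at least $\pi_i\varepsilon^2/64$. Let $\Lambda:=\ln(64(T+1)/(\pi_i\varepsilon^2))$ and $f_t:=f(p_{t,i})$. All sums below are over $\tau_i\le t\le T$.

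The seller's gain is $r_t=f_t^2-f_t(e_{t,i}-c)$, and $r_t^2\le f_t^2$. Lemma~\ref{lem:wealth} with $\beta=1/4$, together with $\ln(1+x)\ge x-x^2$, gives
\[
\sum f_t^2-\sum f_t(e_{t,i}-c)\le4\Lambda+\frac14\sum f_t^2~.
\]
The value $f_t\ge0$ is known before $Y_t$, and $e_{t,i}$ has conditional mean at most $c$. By Hoeffding's lemma, $\exp(2\sum f_t(e_{t,i}-c)-\frac12\sum f_t^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, for all $T$,
\[
\sum f_t(e_{t,i}-c)\le\frac14\sum f_t^2+\frac12\ln\frac1\delta~.
\]
Adding the two displays gives $\sum f_t^2\le8\Lambda+\ln(1/\delta)$. If $\hat C_t(\alpha)$ is larger than $C_{t,i}$, then $p_{t,i}>\alpha$ by Theorem~\ref{thm:clearing}, and so $f_t^2\ge\varepsilon^2/4$. \qed

\section{Proof of Theorem~\ref{thm:median}}
\label{app:median}

Let $\mu:=\max(\alpha,m)\le1/2$. Checking the two cases shows that
\begin{equation}\label{eq:value}
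v(\alpha,m)=1-\frac\alpha\mu+\frac{\alpha m}{2\mu^2}=\frac m\mu\left(1-\frac{\alpha}{2\mu}\right)~.
\end{equation}

\subsection{The upper bound}

Run MC-OCP with the following constant radii as competitors. The radius $0$ has $\tau=1$ and $\pi=1/2$. For integers $j\in\mathbb Z$ and $k\ge1$, the radius $e^{j/k}$ has $\tau=|j|+k$ and $\pi=\tau^{-3}/5$. There are $2s-1$ pairs with $\tau=s$, and $\sum_{s\ge1}(2s-1)s^{-3}<5/2$. So the weights sum to at most one.

With probability $\alpha/\mu$, use a level drawn uniformly from $[0,2\mu]$. Otherwise, use the radius $+\infty$. Then cap the radius as in Remark~\ref{rem:finite}. By Theorem~\ref{thm:main}(i), the expected number of errors before capping is $(\alpha/\mu)(\mu T+o(T))=\alpha T+o(T)$. Capping adds at most $\log_2D$ errors.

The radius $u=u_T(m)$ is either $0$ or one of the positive scores. If $u=0$, it is itself a competitor. Otherwise, let $k=\lceil1/\varepsilon\rceil$ and $j=\lceil k\ln u\rceil$, so that $u\le e^{j/k}\le e^\varepsilon u$. In both cases we have a competitor $i$ with radius at most $e^\varepsilon u$, with $M_{T,i}\le mT$, and with $\tau_i\le(2\ln D+3)/\varepsilon$. Therefore $R_{T,i}=o(T)$, uniformly over the sequences. By Theorem~\ref{thm:main}(ii),
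\[
\E\,\#\set{t\le T:b_t>e^\varepsilon u}\le\left(1-\frac\alpha\mu\right)T+\frac\alpha\mu\sum_{t=1}^T\frac{a_{t,i}}{2\mu}\le\left(1-\frac\alpha\mu+\frac{\alpha m}{2\mu^2}\right)T+o(T)~.
\]
By \eqref{eq:value}, this proves (a).

\subsection{The lower bound}

We hide a fixed radius and reveal its digits one at a time, as in the mistake bound for thresholds~\citep{littlestone1988}. In each phase, the level of this radius is then a fresh random variable that the learner cannot predict.

\textbf{Construction.}
Fix integers $n\ge\max(2,2/\varepsilon)$ and $K\ge n^2/(m^2\varepsilon)$. Let $\rho=2\Gamma$, $D=\rho^{n^K}$, and $T_0=K$. Split the $T\ge K$ rounds into $K$ consecutive phases, with lengths $T_k\le2T/K$.

Draw independent digits $d_1,\dots,d_K$. With probability $m/\mu$, a digit is uniform on $\{0,\dots,n-1\}$, and otherwise it equals $n-1$. Define
\[
x_k(c):=\sum_{j<k}d_jn^{K-j}+c\,n^{K-k},\qquad x^\star:=\sum_{j=1}^Kd_jn^{K-j},\qquad u:=\rho^{x^\star}~.
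\]
The exponents are integers, and $x_k(d_k)\le x^\star<x_k(d_k+1)$ for every $k$.

In each round of phase $k$, use fresh randomness to set $S_t=0$ with probability $1-2\mu$, and $S_t=\rho^{x_k(c)}$ with probability $2\mu/n$ for each $c\in\{0,\dots,n-1\}$. All scores lie in $\{0\}\cup[1,D]$. The scores up to the end of phase $k$ do not depend on $d_k$. Below, probabilities are over both the sequence and the learner.

\textbf{The hidden radius is valid.}
In phase $k$, we have $S_t>u$ exactly when $S_t\ne0$ and $c>d_k$. This has probability
\[
\frac m\mu\cdot2\mu\cdot\frac{n-1}{2n}=m\left(1-\frac1n\right)~.
\]
The number of such rounds in phase $k$ depends only on $d_k$ and on the draws of that phase. These $K$ counts are therefore independent, and $\mathrm{Var}(M_T(u))\le\sum_kT_k^2/4\le T^2/(2K)$. By Chebyshev's inequality,
\begin{equation}\label{eq:valid}
\Prob\{u<u_T(m)\}=\Prob\{M_T(u)>mT\}\le\frac{n^2}{2Km^2}\le\frac\varepsilon2~.
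\end{equation}

\textbf{The learner errs or overshoots.}
For $t$ in phase $k$, let $\kappa_t$ be the number of $c\in\{0,\dots,n-1\}$ with $\rho^{x_k(c)}\le b_t$. It is a function of $d_1,\dots,d_{k-1}$, the past scores, and the learner's randomness. So it is independent of $d_k$ and of the draw in round $t$. On one hand,
\[
\Prob\{S_t>b_t\}\ge2\mu\left(1-\frac{\E[\kappa_t]}{n}\right)~.
\]
On the other hand, if $d_k\le\kappa_t-2$, then $b_t\ge\rho^{x_k(d_k+1)}\ge\rho u>\Gamma u$. Hence
\[
\Prob\{b_t>\Gamma u\}\ge\frac m\mu\cdot\frac{\E[\kappa_t]-1}{n}\ge\frac m\mu\left(1-\frac1n-\frac{\Prob\{S_t>b_t\}}{2\mu}\right)~.
\]
Average over $t$, and use the coverage assumption, \eqref{eq:value}, and \eqref{eq:valid}:
\[
\frac1T\,\E\,\#\set{t\le T:b_t>\Gamma u_T(m)}\ge\frac m\mu\left(1-\frac1n-\frac{\alpha+\eta}{2\mu}\right)-\frac\varepsilon2\ge v(\alpha,m)-\varepsilon-\frac{\eta}{2\alpha}~.
\]
The sequence is independent of the learner's randomness, so some fixed sequence attains this bound. \qed

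\section{Proofs of Propositions~\ref{prop:rate} and~\ref{prop:pinball}}
\label{app:further}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Split the rounds into $K$ blocks of length $n=T/K$. Let $q_j=2\alpha j/T\le1/2$ for $j=1,\dots,T$. A competitor is given by an index $j$ and by a choice, in each block, between the sets $[q_j,1)$ and $[0,1-q_j)$. Let the outcomes be i.i.d.\ uniform on $[0,1)$, and take expectations over them as well.

Let $P_t$ be one minus the measure of the learner's set, so that $\E[\Miss_T]=\sum_t\E[P_t]$. All competitors with index $j$ have the same number of lost rounds, $L_j=\#\{t:P_t<q_j\}$. The fraction of indices $j$ with $q_j\le P_t$ is at most $P_t/(2\alpha)$. Hence
\begin{equation}\label{eq:lostavg}
\frac1T\sum_{j=1}^T2\alpha\,\E[L_j]\ge2\alpha T-\E[\Miss_T]\ge\alpha T-B~.
\end{equation}

Let $M_j^\star$ be the smallest number of errors among the competitors with index $j$. Always $\E[M_j^\star]\le q_jT$. Suppose that $q_j\ge\alpha$, which holds for at least half of the indices. In a block, let $Z$ be the difference between the error counts of the two sets. It is a sum of $n$ independent variables, each equal to $1$ or to $-1$ with probability $q_j$, and to $0$ otherwise. So $s:=\E[Z^2]=2nq_j\ge1$ and $\E[Z^4]\le s+3s^2\le4s^2$. By H\"older's inequality, $\E|Z|\ge s^{3/2}/\sqrt{\E[Z^4]}\ge\sqrt s/2$. The smaller of the two counts has mean $nq_j-\E|Z|/2$. Summing over blocks gives $\E[M_j^\star]\le q_jT-\sqrt{2\alpha TK}/4$. Therefore
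\begin{equation}\label{eq:missavg}
\frac1T\sum_{j=1}^T\E[M_j^\star]\le\alpha(T+1)-\frac{\sqrt{2\alpha TK}}{8}~.
\end{equation}

On each sequence, apply \eqref{eq:remainder} to the best competitor with index $j$. This gives $2\alpha\,\E[L_j]\le\E[M_j^\star]+B$. With \eqref{eq:lostavg} and \eqref{eq:missavg}, we obtain $2B\ge\sqrt{2\alpha TK}/8-\alpha$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pinball}]
Choose $q$ with $\alpha<q<\min(1,\alpha/(1-\varepsilon/2))$. Let the scores be i.i.d., equal to $2\Gamma$ with probability $q$ and to $1$ otherwise. The function $L(b)=\E[\ell(b,S_t)]$ has slope at most $\alpha-q<0$ to the left of $2\Gamma$, and slope $\alpha$ to the right. Hence
\[
L(b)-L(2\Gamma)\ge(q-\alpha)\Gamma\,\bone\{b\le\Gamma\}~.
\]
The regret assumption then gives $\E\,\#\{t\le T:b_t\le\Gamma\}=o(T)$, where the expectation includes the scores.

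Replace all scores after round $n=\lceil(1-\varepsilon/2)T\rceil$ by $1$. This does not change $b_1,\dots,b_n$. By the law of large numbers, with probability tending to one, at most $\alpha T$ scores equal $2\Gamma$, so that $u_T(\alpha)=1$. By Markov's inequality, with probability tending to one, the conditional expectation of $\#\{t\le n:b_t\le\Gamma\}$ given the scores is at most $\varepsilon T/2$. Any sequence with both properties proves the claim.
\end{proof}

\end{document}
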